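# A Short Proof of the Query Complexity Bounds for Multiple Target Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Huang, Li and Tang bound the number of labels that their algorithm DIAM-online needs to learn several hypothesis spaces at once. The bound rests on Hanneke's analysis of RobustCAL, and through it on the theory of ratio-type empirical processes. We derive the bound from Sauer's lemma and three textbook inequalities, without losing any logarithmic factor. One correction is unavoidable. For the algorithm as printed the bound is false, because a model that is already accurate can exhaust the common budget. Our proof gives the full bound once each model has a query quota, which adds one line to the algorithm. It also gives a corrected bound for the algorithm without quotas.

**Index Terms**—Active learning, query complexity, disagreement coefficient, multiple target models.

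## 1 Introduction

A learning system that runs on different devices may have to train several models on one labeled set. Huang, Li and Tang [1] study how many labels active learning needs for this purpose. Their Theorem 1 is a short reduction for the realizable case. Their Theorem 2, which we take as the main theorem, treats the agnostic case. It asserts that the query complexity of DIAM-online is at most a sum of single-model bounds.

The proof given with the conference version [2] starts by quoting the single-model bound for RobustCAL [3, Theorem 5.4]. That bound relies on a localized deviation inequality [3, Lemma 3.1], which comes from Giné and Koltchinskii [4] and uses Talagrand's concentration inequality. This leads us to ask: *"Can the sum bound be proved directly, from elementary facts alone?"*

Our results are the following.

1) We give a self-contained proof of both bounds of [1, Theorem 2], for DIAM-online with per-model quotas (Theorem 2). It consists of one moment estimate, one induction and one sum. It needs no Talagrand inequality, no ratio-type inequality and no inversion of a convergence rate.

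2) We show that the theorem cannot be proved exactly as printed (Proposition 1). On an instance with two models, the claimed bound is $O(\varepsilon^{-1}\log^2(1/\varepsilon))$. The algorithm without quotas needs $\Omega(\varepsilon^{-2})$ labels there, whatever its thresholds.

3) We prove a valid bound for the algorithm without quotas (Corollary 1).

Section 2 discusses earlier work. Section 3 fixes notation and covers the realizable case. Section 4 gives the counterexample, Section 5 gives the main proof, and Section 6 concludes.

## 2 Related Work

### 2.1 Disagreement-based Active Learning

Agnostic learning by querying a disagreement region is due to Balcan *et al.* [5]. The closest result to ours is Hanneke's bound for RobustCAL [3]. We keep its outline: the best hypothesis survives, all survivors are accurate, and so few points are queried. Indexing the analysis by accuracy levels $2^{-j}$ is an idea used by Koltchinskii [6], Hanneke and Yang [7], and Zhang and Chaudhuri [8]. The analyses in [6], [7] use localized empirical process theory. The one in [8] uses classical VC inequalities and has additional logarithmic factors.

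### 2.2 Deviation Bounds for VC Classes

The estimate in our Lemma 2 is known in substance [4], and so are the devices in its proof. Packing by random sampling and chaining are due to Dudley [9]. Bounding the empirical radius by the process itself is standard for first moments [4], [10]. Obtaining tails by chaining in $L_p$ appears, for example, in Dirksen [11]. We combine these devices at a single moment $p$, which accounts for both the entropy and the confidence, so that no separate concentration step is needed.

Csikós and Mustafa [12] give an elementary proof of the related theorem of Li, Long and Srinivasan [13] for finite set systems. That theorem has $d\log(1/r)$ where we need $d\log\theta(r)$.

## 3 Query Complexity of Multiple Models

### 3.1 Notations and Definitions

Unlabeled points $x_1,x_2,\dots$ are drawn independently from a distribution $P$ on $\mathcal X$. Querying $x$ reveals $h^*(x)$, and $\mathrm{err}(h)=P(h\ne h^*)$. The target models are hypothesis spaces $\mathcal C_1,\dots,\mathcal C_k$, and $\nu_i=\inf_{h\in\mathcal C_i}\mathrm{err}(h)$.

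We write $\mathrm{Log}\,x=\max\{\ln x,1\}$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. As in [3], $\lesssim$ hides a universal constant, and measurability is assumed throughout.

**Definition 1** ([1, Definition 2])**.** An algorithm *achieves query complexity* $\Lambda$ at $(\varepsilon,\delta)$ if, for every budget $B\ge\Lambda$, it makes at most $B$ queries and returns $h_i\in\mathcal C_i$ with
$$\mathbb P\big(\mathrm{err}(h_i)\le\nu_i+\varepsilon\big)>1-\delta\qquad\text{for each } i.$$

In Sections 4 and 5 labels are binary and $\mathcal C_i$ has VC dimension $d_i<\infty$. We take $d_i\ge1$, since a space with a single element causes no queries. We also assume the noise condition of [1].

**Condition 1** (Tsybakov noise)**.** Some $f_i\in\mathcal C_i$ attains $\nu_i$, and there are $a_i\ge1$ and $\alpha_i\in[0,1]$ such that $P(h\ne f_i)\le a_i(\mathrm{err}(h)-\nu_i)^{\alpha_i}$ for all $h\in\mathcal C_i$.

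**Definition 2.** $\mathrm{DIS}(V)$ is the set of points at which two members of $V$ differ. With $\mathrm{Ball}_i(r)=\{h\in\mathcal C_i: P(h\ne f_i)\le r\}$, the *disagreement coefficient* is
$$\theta_i(r)=\max\Big\{1,\ \sup_{r'>r}\frac{P(\mathrm{DIS}(\mathrm{Ball}_i(r')))}{r'}\Big\}.$$

The function $\theta_i$ is nonincreasing. Letting $r'\downarrow r$ gives $P(\mathrm{DIS}(\mathrm{Ball}_i(r)))\le r\theta_i(r)$.

### 3.2 The Realizable Case

For completeness we first record the reduction of [1]. As in the proof given there, the learner may evaluate $P(h\ne g)$ for known $h$ and $g$, and minima are assumed to be attained.

**Theorem 1** ([1, Theorem 1])**.** *Let $h^*\in\bigcup_i\mathcal C_i$. Any query complexity achievable at $(\varepsilon/2,\delta)$ for the single space $\bigcup_i\mathcal C_i$ is achievable at $(\varepsilon,\delta)$ for $\mathcal C_1,\dots,\mathcal C_k$.*

*Proof.* Learn $g$ in the union, and return the member of each $\mathcal C_i$ that is best for the labels $g$. With probability greater than $1-\delta$, replacing $h^*$ by $g$ changes the labels on a set of mass at most $\varepsilon/2$. It then moves every error by at most $\varepsilon/2$, so the new minimizer is within $\varepsilon$ of the old minimum. □

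**Remark 1.** This only condenses the argument of [1], and we claim no new idea in it.

## 4 The Need for Quotas in the Agnostic Case

Algorithm 1 with all quotas $B_i=\infty$ is DIAM-online as analyzed in [1, Theorem 2], where a single disagreeing model triggers a query. The line marked $(*)$ is our addition. We start from an empty labeled list $\mathcal L$, and $\mathrm{mis}(h)$ counts the mistakes of $h$ on $\mathcal L$. The thresholds $\tau_i(m)\ge0$ correspond to those of [1] through $\sigma_i=m\tau_i(m)/|\mathcal L|$.

**Algorithm 1** DIAM-online with quotas

```
Input: spaces C_i, thresholds τ_i, budget B, quotas B_i
m ← 0;  L ← empty;  V_i ← C_i for all i
while |L| < B and m < 2^B do
    m ← m + 1;  draw x_m
    every model i with x_m ∈ DIS(V_i) casts a vote
    if a vote was cast, query x_m and append (x_m, h*(x_m)) to L
    if m is a power of 2, then for all i
        V_i ← { h ∈ V_i : mis(h) − min_{g ∈ V_i} mis(g) ≤ m τ_i(m) }
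(*) retire every model i that has cast B_i votes:
        shrink V_i to any one of its elements
return any h_i ∈ V_i for each i
```

For $\varepsilon,\delta\in(0,1)$, put
$$\Phi_i(r)=\theta_i(r)\Big(d_i\,\mathrm{Log}\,\theta_i(r)+\mathrm{Log}\frac{\mathrm{Log}(1/\varepsilon)}{\delta}\Big),$$
$$\lambda_i'=a_i^2\,\varepsilon^{2\alpha_i-2}\,\mathrm{Log}(1/\varepsilon)\,\Phi_i(a_i\varepsilon^{\alpha_i}),\qquad 
\lambda_i''=\Big(\frac{\nu_i^2}{\varepsilon^2}+\mathrm{Log}\frac1\varepsilon\Big)\Phi_i(\nu_i+\varepsilon).$$
Theorem 2 of [1] asserts that, when $h^*\notin\bigcup_i\mathcal C_i$, the algorithm without quotas has query complexity
$$\lesssim\ \min\Big\{\sum_i\lambda_i',\ \sum_i\lambda_i''\Big\}.\tag{1}$$
Its first sum has $\mathrm{Log}(a_i/\varepsilon)$ in place of $\mathrm{Log}(1/\varepsilon)$ inside $\Phi_i$. That is slightly weaker in general, and identical when $a_i=1$.

The single-model bounds cannot simply be added, because the models share one stream. A model that is already accurate keeps voting while the others wait for the points they need.

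**Proposition 1.** *Let $n\ge10$ be an integer, $\varepsilon=1/n$ and $\delta=1/4$. There are $P$, $\mathcal C_1,\mathcal C_2$ and a family of targets $h^*\notin\mathcal C_1\cup\mathcal C_2$ with the following properties.*

*(i) All targets satisfy Condition 1 with $a_i=\alpha_i=1$ and have the same $\nu_i$ and $\theta_i$. Both sums in (1) are $O(n\log^2n)$.*

*(ii) Run Algorithm 1 without quotas, with any thresholds, any output rule and any $B\le n^2/64$. For some target, $\mathrm{err}(h_1)>\nu_1+\varepsilon$ with probability at least $3/8$.*

*Proof.* Let $\mathcal X$ have three disjoint parts:

- $n$ pairs of points, each point of mass $2\varepsilon/n$;
- a point $z$ of mass $\varepsilon$;
- the interval $[0,1]$, carrying the remaining mass $1-5\varepsilon\ge1/2$ uniformly.

Let $\mathcal C_1$ consist of the indicators of the sets $S$ made of one point from each pair. Let $\mathcal C_2$ consist of the zero function and the indicators of single points of $[0,1]$. The targets are the indicators of the sets $S\cup\{z\}$.

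(i) We have $d_1=n$, $d_2=1$, $\nu_1=\varepsilon$ and $\nu_2=3\varepsilon$, with $f_1=\mathbf 1_S$ and $f_2=0$. In both spaces $\mathrm{err}(h)-\nu_i=P(h\ne f_i)$. By symmetry, $\theta_i$ does not depend on $S$. For $r\ge\varepsilon$ we have $\theta_1(r)\le4$ and $\theta_2(r)\le n$. Substituting these values gives (i).

(ii) The zero function always minimizes $\mathrm{mis}$ on $\mathcal C_2$, and the indicator of an unseen point ties with it. Neither is removed, so almost surely every point drawn from $[0,1]$ is queried. The run therefore ends by the $B$-th such point of the stream.

Let $T$ be the set of pairs hit before that point. Then $\mathbb E|T|\le 4\varepsilon B/(1-5\varepsilon)\le n/8$, so $|T|<n/2$ with probability at least $3/4$.

Choose $S$ uniformly at random. Given the stream, the output is independent of the choices of $S$ outside $T$. With conditional probability at least $1/2$, it is therefore wrong on at least half of the pairs outside $T$. So with probability at least $3/8$ it is wrong on more than $n/4$ pairs, each of which adds $4\varepsilon/n$ to its error. Averaging over $S$ gives (ii). □

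## 5 An Elementary Analysis of DIAM-online

### 5.1 Thresholds and Main Result

Fix a model and drop its index. Let $\mathcal E(h)=\mathrm{err}(h)-\nu$ and
$$H_j=\{h\in\mathcal C:\mathcal E(h)\le2^{-j}\},$$
so that $H_0=\mathcal C$. The two bounds in (1) come from the two *radius functions*
$$\rho(u)=au^\alpha\qquad\text{and}\qquad\rho(u)=2\nu+u .$$
For either one, $\mathcal E(h)\le u$ implies $P(h\ne f)\le\rho(u)$. Both are nondecreasing and satisfy $\rho(u)\ge u$ and $\rho(u/2)\ge\rho(u)/2$ on $(0,1]$.

For $j\ge1$ and each $\rho$, let $r_j=\rho(2^{1-j})$ and $p_j=d\,\mathrm{Log}\,\theta(r_j)+\ln(8j^2/\delta)$. With the constant $c$ of Lemma 2 below, define
$$m_j=\text{the least power of 2 that is at least }\min_\rho\, c\,4^jr_jp_j,$$
$$\Delta_j=\min_\rho\, r_j\theta(r_j),\qquad Q(J)=\sum_{j=1}^Jm_j\Delta_j .$$
The properties of $\rho$ and $\theta$ give
$$m_{j+1}\ge2m_j,\qquad P(\mathrm{DIS}(H_{j-1}))\le\Delta_j,\qquad\Delta_j\ge2^{1-j}.\tag{2}$$
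In particular $m_j\Delta_j\ge m_1\ge\ln(8/\delta)$, and hence
$$Q(J)\ge J\ln(8/\delta),\qquad m_J\le2^JQ(J)\le2^{2Q(J)}.\tag{3}$$

*Thresholds.* Set $\tau(m)=2^{-j-1}$ for $m_j\le m<m_{j+1}$. For $m<m_1$ set $\tau(m)=1$, which removes nothing.

*Quotas.* Let $J^*\ge0$ be the largest integer with $\sum_i\lceil3Q_i(J^*)\rceil\le B$, and set $B_i=\lceil3Q_i(J^*)\rceil$.

Like the RobustCAL thresholds used in [1], these choices depend on $\delta$, the VC dimension, the noise parameters and the disagreement coefficient, but not on $\varepsilon$. RobustCAL specifies an accuracy for each sample size, whereas we specify a sample size for each accuracy. The numerical values need not coincide.

**Theorem 2.** *Assume Condition 1. For all $\varepsilon,\delta\in(0,1)$, Algorithm 1 with these thresholds and quotas achieves query complexity*
$$\lesssim\ \sum_{i=1}^k\min\{\lambda_i',\lambda_i''\}.$$
*In particular, it achieves (1).*

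### 5.2 A Deviation Bound

We use four textbook facts and no other outside result. Here $\xi_1,\xi_2,\dots$ are independent uniform signs, independent of the data.

- *Sauer's lemma* [14]. For $n\ge d$, a family of VC dimension at most $d$ has at most $(en/d)^d$ traces on any set of at most $n$ points.
- *Khintchine's inequality* [15]. For $q\ge2$, $\|\xi_1+\dots+\xi_n\|_q\le\sqrt{qn}$.
- *Symmetrization* [16, Lemma 2.3.1]. For $p\ge1$ and a class of bounded functions $\varphi$,
$$\Big\|\sup_\varphi\big|\textstyle\sum_t(\varphi(x_t)-\mathbb E\varphi)\big|\Big\|_p\le2\Big\|\sup_\varphi\big|\sum_t\xi_t\varphi(x_t)\big|\Big\|_p.$$
- *Chernoff's bound.* A sum $N$ of independent indicators has $\mathbb Ee^N\le e^{2\mathbb EN}$. Hence $\mathbb P(N\ge2\mathbb EN+t)\le e^{-t}$, and $\|N\|_p\le2\mathbb EN+p$ for $p\ge1$.

**Lemma 1** (Dudley [9])**.** *Let $0<\eta\le1$. Suppose a family of subsets of a nonempty $N$-element set has VC dimension at most $d$, and any two members differ in at least $\eta N$ elements. Then it has at most $(8/\eta)^{2d}$ members.*

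*Proof.* Let $b=\lceil20/\eta^2\rceil$, so that $eb\le(8/\eta)^2$ and $e^{\eta b}\ge(\eta b)^4/24>16b^2$. If there are more than $(eb)^d$ members, keep $\lfloor(eb)^d\rfloor+1\le(4b)^d$ of them. Draw $bd$ elements independently and uniformly. The expected number of pairs of kept members with the same trace is at most $(4b)^{2d}e^{-\eta bd}<1$. So some draw has more than $(eb)^d$ traces, contradicting Sauer's lemma. □

**Lemma 2.** *There is a universal $c\ge1$ with the following property. Let $\mathcal S\ni\emptyset$ be a family of subsets of a set $D$, of VC dimension at most $d$. Suppose that $P(A)\le r$ for all $A\in\mathcal S$, and that $P(D)\le\theta r$ with $\theta\ge1$. For $w:\mathcal X\to\{\pm1\}$, put*
$$Z_w=\sup_{A\in\mathcal S}\Big|\sum_{t=1}^m\big(w(x_t)\mathbf 1_A(x_t)-\mathbb E[w\mathbf 1_A]\big)\Big|.$$
*If $0<u\le r$, $p\ge\max\{2,d\,\mathrm{Log}\,\theta\}$ and $m\ge crp/u^2$, then $\mathbb P(Z_w>mu/2)\le e^{-p}$.*

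*Proof.* The hypotheses give $p\le mr$. Identify each $A$ with the index set $\{t\le m:x_t\in A\}$, and let $N$ be the number of $t\le m$ with $x_t\in D$. Put
$$\xi(A)=\sum_{t\in A}\xi_t,\qquad R=\max_A|\xi(A)|,\qquad s=\max_A|A|+N/\theta .$$
Given the data, the $\xi_tw(x_t)$ are again independent uniform signs. So symmetrization gives $\|Z_w\|_p\le2\|R\|_p$ for every $w$. We bound $R$ in terms of $s$, and then $s$ in terms of $R$.

Fix the data, with $N\ge1$ (otherwise $R=0$). Let $\mathcal S_0=\{\emptyset\}$. For $j\ge1$, let $\mathcal S_j$ be a maximal subfamily of the index sets whose members pairwise differ in more than $s4^{-j}$ indices. Since $s\ge N/\theta$, Lemma 1 gives
$$|\mathcal S_j|\le(8\theta4^j)^{2d}\le e^{9jp}.$$
Every $A\in\mathcal S_j$ differs from some $A'\in\mathcal S_{j-1}$ in at most $s4^{1-j}$ indices, and $\mathcal S_j$ is the whole family for large $j$. Hence
$$R\le\sum_{j\ge1}\max_{A\in\mathcal S_j}|\xi(A)-\xi(A')|.$$
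Bound the $p$-norm of the $j$-th term by its $q$-norm with $q=9jp$, and bound the maximum of $q$-th powers by their sum. Khintchine's inequality then yields
$$(\mathbb E_\xi R^p)^{1/p}\le\sum_{j\ge1}e\sqrt{9jp\cdot s4^{1-j}}\lesssim\sqrt{ps}.$$
Averaging over the data gives $\|R\|_p^2\lesssim p\|s\|_p$.

Conversely, $\max_A|A|\le mr+Z_1$, where $Z_1$ is $Z_w$ for $w\equiv1$. Chernoff's bound gives $\|N\|_p/\theta\le2mr+p\le3mr$. Thus $\|s\|_p\le4mr+2\|R\|_p$, and
$$\|R\|_p^2\lesssim pmr+p\|R\|_p .$$
Since $R\le m$, the norm is finite, so $\|R\|_p\lesssim\sqrt{pmr}+p\le2\sqrt{pmr}\le2mu/\sqrt c$. For a large universal $c$ this gives $e\|Z_w\|_p\le mu/2$. Markov's inequality applied to $Z_w^p$ finishes the proof. □

### 5.3 Proof of Theorem 2

Fix a model. Steps 1–3 show that, if $J=J^*\ge1$, its output lies in $H_J$ with probability greater than $1-\delta$. Step 4 shows that the stated budget makes $J^*$ large enough.

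*Step 1: the empirical errors are accurate.* Let
$$\mathcal E_m(h)=\frac1m\sum_{t\le m}\big(\mathbb I[h(x_t)\ne h^*(x_t)]-\mathbb I[f(x_t)\ne h^*(x_t)]\big).$$
The summand equals $w(x_t)\,\mathbb I[h(x_t)\ne f(x_t)]$, where $w=1$ on $\{f=h^*\}$ and $w=-1$ elsewhere. Let $G$ be the event that
$$|\mathcal E_m(h)-\mathcal E(h)|\le2^{-j-1}\quad\text{for all }j\ge1,\ h\in H_{j-1},\ m=2^\ell m_j\ (\ell=0,1,\dots).\tag{4}$$
For given $j$ and $\ell$, take the $\rho$ that attains the minimum defining $m_j$. The sets $\{h\ne f\}$ with $h\in H_{j-1}$ have VC dimension at most $d$ and lie in $D=\mathrm{DIS}(H_{j-1})$. Apply Lemma 2 to them with $r=r_j$, $\theta=\theta(r_j)$, $u=2^{-j}$ and $p=2^\ell p_j$. A union bound gives
$$\mathbb P(G^c)\le\sum_{j\ge1}\sum_{\ell\ge0}\Big(\frac{\delta}{8j^2}\Big)^{2^\ell}\le\sum_{j\ge1}\frac{\delta}{7j^2}<\frac\delta4 .$$

*Step 2: the survivors are accurate.* We claim that on $G$, until the model is retired, $f\in V$ always, and $V\subseteq H_j$ from the update at time $m_j$ onward.

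The set $V$ only shrinks, so its members agree on every past point that was not queried. Hence $\mathrm{mis}(h)-\mathrm{mis}(g)=m(\mathcal E_m(h)-\mathcal E_m(g))$ for $h,g\in V$, whichever models caused the queries.

Consider an update at a time $m\in[m_j,m_{j+1})$. By induction, $f\in V\subseteq H_{j-1}$ just before it. By (4), every $g\in V$ has $\mathcal E_m(g)\ge-2^{-j-1}$. Since $\mathcal E_m(f)=0$, the hypothesis $f$ survives. Comparison with $f$ shows that every survivor $h$ has $\mathcal E_m(h)\le2^{-j-1}$, and so $\mathcal E(h)\le2^{-j}$ by (4). This proves the claim.

*Step 3: the run reaches time $m_J$.* Put $m_0=0$ and
$$W=\sum_{j=1}^J\ \sum_{m_{j-1}<t\le m_j}\mathbb I[x_t\in\mathrm{DIS}(H_{j-1})].$$
These indicators are independent, and $\mathbb EW\le Q(J)$ by (2). Chernoff's bound and (3) give $\mathbb P(W\ge3Q(J))\le e^{-Q(J)}\le\delta/8$.

Suppose that $G$ holds and $W<3Q(J)$, an event of probability greater than $1-\delta$. By Step 2, every vote of the model up to time $m_J$ is counted in $W$. So the model stays strictly below its quota during that time. No other model exceeds its quota, because a retired model never votes. Every query needs a vote, so $|\mathcal L|<\sum_iB_i\le B$ up to time $m_J$. Also $m_J\le2^B$ by (3).

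The update at time $m_J$ therefore takes place. From then on $V$ is a nonempty subset of $H_J$, so the output lies in $H_J$.

*Step 4: the cost.* Now let $J=\lceil\log_2(1/\varepsilon)\rceil\lesssim\mathrm{Log}(1/\varepsilon)$. For $j\le J$, put $u_j=2^{1-j}>\varepsilon$. For either radius function,
$$m_j\Delta_j\le2c\,4^jr_j^2\,\theta(r_j)\,p_j\lesssim\Big(\frac{\rho(u_j)}{u_j}\Big)^2\Phi(\rho(\varepsilon)).$$

- For $\rho(u)=au^\alpha$, each squared ratio is at most $a^2\varepsilon^{2\alpha-2}$. Hence $Q(J)\lesssim\lambda'$.
- For $\rho(u)=2\nu+u$, the squared ratios sum to at most $\sum_{j\le J}(8\nu^2/u_j^2+2)\lesssim\nu^2/\varepsilon^2+J$. Since $\Phi(2\nu+\varepsilon)\le\Phi(\nu+\varepsilon)$, we get $Q(J)\lesssim\lambda''$.

So if $B$ is at least a large universal constant times $\sum_i\min\{\lambda_i',\lambda_i''\}$, then $J^*\ge J\ge1$ and $2^{-J^*}\le\varepsilon$. □

**Remark 2.** The guarantee holds for each model, as Definition 1 requires. Replacing $\delta$ by $\delta/k$ makes it hold for all models at once. The assumption $h^*\notin\bigcup_i\mathcal C_i$ of [1] is not needed. Random labels are also covered, by applying Lemma 2 to labeled pairs $(x,y)$. The case $k=1$ thus proves the bounds of [3, Theorem 5.4] for our thresholds.

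### 5.4 The Algorithm without Quotas

The same argument bounds the cost of omitting line $(*)$.

**Corollary 1.** *Replace $\delta$ by $\delta/k$ in the definitions of Section 5.1 and in $\lambda_i',\lambda_i''$. Let $J=\lceil\log_2(1/\varepsilon)\rceil$, let $M_i$ be the value of $m_J$ for model $i$, and let $M=\max_iM_i$. Algorithm 1 without quotas achieves, at $(\varepsilon,\delta)$, query complexity*
$$\lesssim\ \sum_{i=1}^k\frac{M}{M_i}\min\{\lambda_i',\lambda_i''\}.$$

*Proof.* Steps 1 and 2 are unchanged. In Step 3, extend the last block of $W_i$ from time $M_i$ to time $M$. Its mean is then at most $(M/M_i)Q_i(J)$. With probability greater than $1-\delta$, all the events $G_i$ and $\{W_i<3(M/M_i)Q_i(J)\}$ hold. A budget of at least $3\sum_i(M/M_i)Q_i(J)$ then lasts until time $M$, and $M\le2^B$ by (3). By that time every member of every $V_i$ has excess error at most $2^{-J}\le\varepsilon$. Step 4 bounds $Q_i(J)$. □

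**Remark 3.** For a bounded number of models with comparable stream lengths $M_i$, this recovers (1) without quotas. By Proposition 1, the factors $M/M_i$ cannot be dropped in general.

## 6 Conclusion

The agnostic bounds of Huang, Li and Tang follow from one moment estimate and an induction over accuracy levels. They fail for DIAM-online as printed, and they hold in full once each model has a quota. We have not addressed the comparison with CAL in [1, Theorem 3]. Our quotas, like the thresholds, use distribution-dependent quantities, and choosing both from the data is a natural next step.
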